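\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\hY}{\hat Y}
\newcommand{\hD}{\widehat\Delta}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}

\title{{\bf On the Memory Cost of Partial Feedback in Multilabel Classification}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

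\begin{abstract}
The algorithm of Gentile and Orabona for multilabel classification with partial feedback has $T^{1/2}$-like regret, and keeps one $d\times d$ matrix for each of the $K$ labels. Under full information a single matrix suffices. We show that partial feedback makes the larger memory necessary: at polynomial horizons, no algorithm with $Kd^{2-\delta}$ bits has a regret exponent below $3/5$. We also determine the tradeoff between one matrix and $K$ matrices. With room for $q$ of them, the minimax regret is
\[
K\sqrt{dT}+K\min\bigl\{(T/q)^{3/4},\ d^{2/5}(T/q)^{3/5}\bigr\},
\]
up to logarithmic factors in the regret and a factor $d^{\delta}$ in the memory, for any fixed $\delta>0$. The second term disappears abruptly once there is room for all $K$ matrices.
\end{abstract}

\section{Introduction}
Think of an archive that suggests tags for newly uploaded videos. Each video is described by $d$ features, and there are $K$ possible tags. The owner of the video accepts or rejects the suggested tags, and says nothing about the others. As time goes by, each tag is therefore trained on its own set of videos, namely those for which it was suggested.

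This has a cost in storage. A second-order learner summarizes its training inputs by a $d\times d$ correlation matrix. If all tags were checked on all videos, they would all have the same matrix. With partial feedback there are $K$ different ones. For $K=d=10^4$, this is the difference between $10^8$ and $10^{12}$ stored numbers.

Gentile and Orabona \cite{go12,go14} formalized this learning problem. In round $t$ the learner sees $\bx_t\in\R^d$, outputs $\hY_t\subseteq[K]$, and observes $Y_t\cap\hY_t$, where the label set $Y_t$ follows a generalized linear model. Their algorithm has $T^{1/2}$-like regret and uses $K$ matrices. They point out that this is impractical when both $K$ and $d$ are large, and suggest keeping only the diagonals, without a regret guarantee \cite[Remark~2]{go12}. In this paper we ask how much of their guarantee survives under {\em any} way of compressing, sharing or replacing the $K$ matrices.

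\subsection{Related work}
Keeping one matrix per label is common in contextual bandits and bandit classification \cite{lcls10,cg11,go12}. With a single label, our feedback model is apple tasting \cite{hll00}. When memory is free, combining the Online Newton Step \cite{hak07} with the randomized exploration of \cite{al99,fr20} gives regret $\tilde O(K\sqrt{dT})$ for the Hamming loss. First-order updates in the same scheme give exponent $3/4$.

Much work tries to make a single matrix cheaper, either by sketching it \cite{lacl16,kcc19,wen24} or by sampling the inputs according to leverage scores \cite{cmp16,clv17}. The savings depend on the spectrum of the data, and \cite{wen24} shows that some sketched bandit algorithms can have linear regret. Such results concern specific algorithms.

Lower bounds against all bounded-memory algorithms are known for parity learning \cite{raz16} and for prediction with experts \cite{pr23}. Over the reals, \cite{dks19} shows that quadratic memory is needed to output a separator or a least squares solution for a stream, and \cite{ssv19,oai26} prove memory-sample tradeoffs for high-accuracy Gaussian regression. Memory-query tradeoffs in convex optimization start with \cite{mssv22}; see \cite{mns26,yb26} for recent progress. The closest to our construction is Blanchard's work on feasibility problems \cite{b24}. From it we take the idea of nested levels that are refreshed at geometrically spaced times, so that their difficulties multiply.

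In these results on linear problems the critical amount of memory is at most about $d^2$. Our question begins where they stop, since our learner can afford many full matrices. It is also not a plain direct sum question: under full information, $K$ labels need only $\tilde O(d^2+Kd)$ bits. We know of no earlier lower bound of order $Kd^{2-\delta}$ for this problem, and of no earlier algorithm for it with exponent $3/5$.

\subsection{Our results}
We work with the Hamming loss, the simplest member of the family in \cite{go12}, and with every link function allowed there. Let
\begin{equation}\label{e:F}
F(q)=K\sqrt{dT}+K\min\bigl\{(T/q)^{3/4},\ d^{2/5}(T/q)^{3/5}\bigr\}.
\end{equation}
Let $q$ be an integer with $K/d\le q\le K$. The first inequality says that $qd^2$ numbers are enough to hold $K$ weight vectors. For $T\ge d^2$ polynomial in $d$, we prove the following.
\begin{itemize}
\item With $\tilde O(qd^2)$ bits, regret $\tilde O(F(q))$ is achievable (Theorem~\ref{t:upper}). This holds for adaptive contexts and arbitrarily correlated labels.
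\item With $qd^{2-\delta}$ bits, every algorithm has regret $\tilde\Omega(F(q))$ (Theorem~\ref{t:lower}). This holds for contexts fixed in advance and independent labels.
\end{itemize}
For long horizons, a single shared matrix thus gives exponent $3/5$. Additional matrices reduce the coefficient of $T^{3/5}$, but the exponent drops to $1/2$ only when the memory is about $Kd^2$. For instance, if $K=d$, then $T^{1/2}$-like regret takes $\tilde O(d^2)$ bits under full information and $d^{3-o(1)}$ bits under partial feedback. The space used in \cite{go12} is therefore optimal up to a factor $d^{o(1)}$.

\subsection{Structure of the paper}
Section~\ref{s:model} sets up the model. Section~\ref{s:alg} presents the algorithm and its guarantee. Section~\ref{s:lower} states the lower bound and builds the hard instances. The proofs are collected in Section~\ref{s:tech}, and Section~\ref{s:concl} lists what remains open.

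\section{Model and preliminaries}\label{s:model}
We adopt the assumptions of \cite[Theorem~2]{go12}. A known function $L\in C^2([-R,R])$ is convex and nonincreasing, and defines the link
\[
p(\Delta)=\frac{L'(-\Delta)}{L'(\Delta)+L'(-\Delta)}.
\]
There are positive constants such that $0\le p'\le c_L$, $(L')^2\le c_L'$ and $L''\ge c_L''$ on $[-R,R]$. The square loss and the logistic loss are the main examples.

The unknown vectors $\bu_1,\dots,\bu_K\in\R^d$ have norm at most $U$. The contexts satisfy $\|\bx_t\|=1$ and $\Delta_{i,t}:=\bu_i^\top\bx_t\in[-R,R]$. Given the past and $\bx_t$, label $i$ belongs to $Y_t$ with probability $p(\Delta_{i,t})$. We write $y_{i,t}=1$ in this case, and $y_{i,t}=-1$ otherwise. Constants hidden in $O(\cdot)$ may depend on $L$, $R$ and $U$, and $\tilde O$, $\tilde\Omega$ hide powers of $\ln(KdT)$.

The loss is $\frac12|Y_t\setminus\hY_t|+\frac12|\hY_t\setminus Y_t|$, which is $\ell_{a,c}$ of \cite{go12} with $a=1/2$ and unit costs. Put $\mu_{i,t}=p(\Delta_{i,t})-1/2$, and let $\mu^+$ and $\mu^-$ denote positive and negative parts. The regret against the Bayes optimal subsets is
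\[
R_T=\sum_{t=1}^T\Bigl(\ \sum_{i\in\hY_t}\mu_{i,t}^-+\sum_{i\notin\hY_t}\mu_{i,t}^+\Bigr).
\]

An {\em $M$-bit algorithm} carries a state in $\{0,1\}^M$ from one round to the next. Its output is a measurable function of $t$, the state, $\bx_t$, and a random string that it can read at no charge. Its next state is a measurable function of these and of the feedback. As in \cite{dks19,b24}, computation within a round is unrestricted.

For $\hD\in[-R,R]$, define the scaled gradient
\[
\psi_{i,t}(\hD)=y_{i,t}\,L'(y_{i,t}\hD)/c_L''.
\]
Let $\E_t$ denote expectation given the past and $\bx_t$. The function $\hD\mapsto\E_tL(y_{i,t}\hD)$ is $c_L''$-strongly convex, and its derivative vanishes at $\Delta_{i,t}$ by the definition of $p$. Hence, with $C=c_L'/(c_L'')^2$,
\begin{equation}\label{e:grad}
(\hD-\Delta_{i,t})\,\E_t\psi_{i,t}(\hD)\ge(\hD-\Delta_{i,t})^2,
\qquad \psi_{i,t}(\hD)^2\le C.
\end{equation}

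We explore by a one-sided form of inverse gap weighting \cite{al99,fr20}. For $\gamma>0$, let
\[
\pi_\gamma(\hD)=\frac{1}{1+\gamma\,(p(\hD)-1/2)^-}.
\]

\begin{lemma}\label{l:igw}
Let $\Delta,\hD\in[-R,R]$, $\mu=p(\Delta)-1/2$ and $e=c_L|\hD-\Delta|$. If $0\le\pi\le\pi_\gamma(\hD)$, then $\pi\mu^-\le 2/\gamma+\gamma\pi e^2$. If $\pi=\pi_\gamma(\hD)$, then also $(1-\pi)\mu^+\le1/\gamma+\gamma\pi e^2$.
\end{lemma}
\begin{proof}
Put $\hat\mu=p(\hD)-1/2$, so that $|\hat\mu-\mu|\le e$. The first claim follows from $\pi\hat\mu^-\le1/\gamma$ and $\pi e\le1/\gamma+\gamma\pi e^2$. The second is trivial if $\hat\mu\ge0$, since then $\pi=1$. Otherwise
\[
\mu\le e-\hat\mu^-\le\frac1{\gamma\pi}+\gamma\pi e^2-\hat\mu^-=\frac1\gamma+\gamma\pi e^2.\qedhere
\]
\end{proof}

\section{Algorithm and regret bounds}\label{s:alg}
The algorithm is in Figure~\ref{f:alg}. It keeps two predictors for each label.

The first, $\bw_i$, makes Newton-type steps with a matrix $A_i$ built by leverage score sampling, in the spirit of \cite{cmp16,clv17}. The matrices $A_i$ are not stored. Instead, sampled contexts go into a pool, and each label keeps pointers to the ones it sampled. All labels use the same random number in Step~5, as in coordinated survey sampling \cite{bej72}, and every sampling probability is capped at $\rho$. The pool therefore grows at rate at most $\rho$, whatever $K$ is.

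The cap may prevent a label from being explored as much as it should be. We then call the label {\em starved}, and hand it to its second predictor $\bv_i$. The second predictors share one matrix $B$. It is updated only on {\em common} rounds, in which all labels are played. These rounds are chosen by a rule from selective sampling \cite{cgo09}. Between common rounds, $\bv_i$ makes small gradient steps in the geometry of $B$.

\begin{figure}[t]
\begin{center}\small
\fbox{\begin{minipage}{0.93\textwidth}
{\bf Parameters:} $\rho,\kappa\in(0,1]$ and $\nu,\gamma,\gamma'>0$.\\
{\bf Initialization:} $B=I$, and $A_i=I$, $\bw_i=\bv_i=0$ for $i\in[K]$.\\[1mm]
{\bf For} $t=1,\dots,T$:
\begin{enumerate}\setlength{\itemsep}{1pt}
\item Get $\bx=\bx_t$. The round is {\em common} if $\bx^\top B^{-1}\bx>\kappa$.
\item For each $i$, project $\bw_i$ and $\bv_i$ onto $\{\bw:|\bw^\top\bx|\le R\}$, in the norms of $A_i$ and $B$ respectively. Set
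\[
r_i=\bx^\top A_i^{-1}\bx,\qquad \pi_i=\min\{\pi_\gamma(\bw_i^\top\bx),\ \rho/r_i\}.
\]
Label $i$ is {\em starved} if $\pi_i<\pi_\gamma(\bw_i^\top\bx)$ and the round is not common. Set $\pi_i'=\pi_{\gamma'}(\bv_i^\top\bx)$ if $i$ is starved, and $\pi_i'=0$ otherwise.
\item Draw independent bits $b_i,b_i'$ with means $\pi_i,\pi_i'$. Output $\hY_t=[K]$ if the round is common, and $\hY_t=\{i:b_i+b_i'\ge1\}$ otherwise.
\item Get $Y_t\cap\hY_t$. For each $i$, set $\bw_i\leftarrow\bw_i-b_i\,\psi_{i,t}(\bw_i^\top\bx)A_i^{-1}\bx$.\\
If the round is common, set $B\leftarrow B+\bx\bx^\top$ and then, for each $i$,
\[
\bv_i\leftarrow\bv_i-\psi_{i,t}(\bv_i^\top\bx)B^{-1}\bx.
\]
Otherwise, for each $i$, set $\bv_i\leftarrow\bv_i-\nu\,b_i'\,\psi_{i,t}(\bv_i^\top\bx)B^{-1}\bx$.
\item Draw one uniform $\vartheta\in[0,1]$. For each $i$ with $\vartheta\le\pi_ir_i$, set $A_i\leftarrow A_i+\bx\bx^\top/r_i$.
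\end{enumerate}
\end{minipage}}
\end{center}
\caption{\label{f:alg}Learning with a shared pool of contexts and one shared matrix.}
\end{figure}

\begin{theorem}\label{t:upper}
Let $T\ge2$ and $q\ge1$. With suitable parameters and rounding, the algorithm in Figure~\ref{f:alg} uses $O\bigl((qd^2+Kd)\ln^2(KdT)\bigr)$ bits and satisfies
\[
\E R_T=O\bigl(F(q)\ln T\bigr).
\]
With $\rho=\kappa=1$, it uses $O(Kd^2\ln^2(KdT))$ bits and satisfies $\E R_T=O(K\sqrt{dT\ln T})$.
\end{theorem}

\begin{remark}\label{r:full}
Under full information, one can update $B$ and all the $\bv_i$ in every round as if it were common, and output $\{i:\bv_i^\top\bx_t\ge0\}$. This standard procedure has regret $O(K\sqrt{dT\ln T})$ and uses $O((d^2+Kd)\ln(KdT))$ bits. We verify this at the end of the proof of Theorem~\ref{t:upper}.
\end{remark}

\section{On the need for one matrix per label}\label{s:lower}
Our main result is that the tradeoff in Theorem~\ref{t:upper} is essentially the best possible.

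\begin{theorem}\label{t:lower}
Fix $L,R,U$ as in Section~\ref{s:model}, $\delta\in(0,1]$ and $\tau\ge2$. There are $c>0$ and $d_0$ such that the following holds. Let $d\ge d_0$, let $d^2\le T\le d^\tau$, and let $q$ be an integer with $K/d\le q\le K$. For every $M$-bit algorithm with $M\le qd^{2-\delta}$, there are vectors $\bu_1,\dots,\bu_K$ and a fixed sequence of contexts such that, with independent labels,
\[
\E R_T\ge c\,F(q)/(\ln d)^{2/5}.
\]
\end{theorem}

The case $q=K$ gives the following.

\begin{corollary}\label{c:K}
Let $Kd^{8/3}\le T\le d^\tau$. Every algorithm with $Kd^{2-\delta}$ bits has worst-case expected regret $\tilde\Omega\bigl((Kd)^{2/5}\,T^{3/5}\bigr)$.
\end{corollary}

\begin{remark}
Since $\tau$ is arbitrary, Corollary~\ref{c:K} rules out every bound of the form $\mathrm{poly}(K,d)\,T^{3/5-\varepsilon}$ at this memory size. With logarithmic word length, it covers the diagonal algorithm of \cite{go12}, sketches of rank $d^{1-2\delta}$ for each label, and any scheme in which the labels share $Kd^{-2\delta}$ full matrices.
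\end{remark}

Here is an informal account of the exponent. The labels are split into $q$ groups that take turns. A label is close to its decision threshold in the $T'=T/q$ rounds of its own group, and is clearly irrelevant in the others. The unknown part of its vector has coordinates of size $\sigma$. The contexts of each group lie near a moving subspace, and the learner cannot remember all $q$ subspaces. As a result it fails to predict margins $\pm s$ on about $\sigma^2d/s^2$ contexts, each of which can be repeated $1/s^2$ times. This costs $sT'\approx(\sigma^2d)^{1/4}T'^{3/4}$ per label. The learner can escape by playing the label in the rounds of other groups, but this takes about $d/\sigma^2$ plays of constant regret each. The two costs balance at $d^{2/5}T'^{3/5}$. Under full information the escape is free.

We now give the construction, assuming $T'=T/q\ge d^2$. The remaining case is easy and is handled in the proof. In particular $q\le K\le d^\tau$. Throughout, $d$ is large in terms of $L,R,U,\delta,\tau$.

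\medskip\noindent{\bf Parameters.}
We have $p(0)=1/2$ and $p'(0)=L''(0)/(2|L'(0)|)>0$. Fix a constant $\lambda>0$ such that $8\lambda\le\min\{U,R\}$, $3\lambda c_L\le1$, and both $1/4\le p\le3/4$ and $p'\ge p'(0)/2$ hold on $[-8\lambda,8\lambda]$. Put $c_0=\lambda p'(0)/2$. For $|a|,|b|\le8$,
\begin{equation}\label{e:link}
|p(\lambda a)-1/2|\ge c_0|a|,\qquad
\KL\bigl(\mathrm{Ber}(p(\lambda a))\,\|\,\mathrm{Ber}(p(\lambda b))\bigr)\le(a-b)^2,
\end{equation}
where the second inequality follows from $\KL\le\chi^2$. Set
\begin{gather*}
P=\lceil2\tau/\delta\rceil,\qquad \eta=\frac1{400P(6P)^P},\qquad
k=4\Bigl\lfloor\frac d{8(P+1)}\Bigr\rfloor,\qquad D=(P+1)k,\\
\sigma_*=\min\Bigl\{d^{-1/2},\ (d/T')^{3/10}(\ln d)^{-4/5}\Bigr\},\qquad \zeta=\sigma_*\ln d,\\
J=\bigl\lceil(\sigma_*^2T'/k)^{1/(2P)}\bigr\rceil,\qquad \epsilon^2=\frac\eta J,\qquad
s^2=\eta\,\sigma_*^2(\eta\epsilon^2)^P,\qquad n=\Bigl\lfloor\frac{T'}{kJ^P}\Bigr\rfloor.
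\end{gather*}
Here $P$ and $\eta$ are constants, $k=\Theta(d)$ and $D\le d/2$. Since $T'\ge d^2$, we have $\sigma_*^2T'/k\ge1$. Hence $J^P$ lies between $\sigma_*\sqrt{T'/k}$ and $2^P\sigma_*\sqrt{T'/k}$, and
\begin{equation}\label{e:par}
J\le2d^{\delta/4},\qquad n\ge1,\qquad ns^2\le\eta,\qquad s=\Omega\bigl(\sigma_*^{1/2}(d/T')^{1/4}\bigr).
\end{equation}

\noindent{\bf Labels.}
Let $m=\min\{\lfloor K/q\rfloor,\lfloor d/4\rfloor\}$, so that $K/5\le qm\le K$. We index $qm$ labels by pairs $(g,f)$, with {\em group} $g\in[q]$ and {\em slot} $f\in[m]$. The other labels get the zero vector. Choose unit vectors $e_1,\dots,e_q\in\R^{\lfloor d/8\rfloor}$ with pairwise inner products at most $1/2$; random ones work because $q\le d^\tau$. Draw independent $\bar u_{g,f}\sim N(0,\sigma_*^2I_D)$, and set
\[
\bu_{g,f}=4\lambda\,(\bar u_{g,f},\ {\bf 1}_f,\ e_g,\ -1,\ 0)\in\R^d.
\]
Here ${\bf 1}_f$ is the $f$th basis vector of $\R^m$, and the last block fills the remaining coordinates.

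\medskip\noindent{\bf Moving subspaces.}
Take a complete $J$-ary tree with the root at level $P$ and the leaves at level $0$. A node at level $l$ carries a matrix $\Phi_g\in\R^{(l+1)k\times D}$ for each group $g$. At the root, $\Phi_g=I_D$. At a node of level $l\ge1$, put $r=lk$ and draw, for each $g$, fresh standard Gaussian $r\times k$ matrices $\Gamma_{g,0},G_{g,1},\dots,G_{g,J}$. Let
\[
\Gamma_{g,j}=\Gamma_{g,j-1}+\epsilon\,G_{g,j}.
\]
The $j$th child of the node carries the matrices $\bigl[\,I_r,\ \sqrt{\eta/k}\,\Gamma_{g,j}\bigr]\Phi_g$.

\medskip\noindent{\bf Contexts.}
The leaves are visited from left to right. At a leaf, there is a {\em block} of $n$ rounds for each group $g$ and each of the $k$ rows $\phi$ of $\Phi_g$. We say that $g$ is {\em active} in the block. For each block, draw fresh uniform signs $\varsigma_1,\dots,\varsigma_m$, define the offsets $o_f=s\varsigma_f-\phi^\top\bar u_{g,f}$, and show $n$ times the context
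\[
\bx=\tfrac14\,(\phi,\ o,\ e_g,\ 1,\ *).
\]
The last block is the nonnegative multiple of a fixed vector that makes $\|\bx\|=1$. The margins are
\begin{equation}\label{e:margins}
\bu_{g',f}^\top\bx=
\begin{cases}
\lambda s\varsigma_f&\text{if }g'=g,\\
\lambda\,(\phi^\top\bar u_{g',f}+o_f+e_g^\top e_{g'}-1)&\text{if }g'\ne g.
\end{cases}
\end{equation}
The blocks occupy $J^Pqkn\in[T/2,T]$ rounds. Any remaining rounds use a unit vector supported on the last block of coordinates.

\section{Technical details}\label{s:tech}
We first develop the lemmas for the lower bound, and then prove the two theorems. Information is measured in nats, and $\Ent$ denotes differential entropy. A symbol without its group index stands for the tuple over all $q$ groups.

The first lemma describes one step of the $q$ random walks. The learner holds a summary $X$ of the past, and sees the new positions of the walks. The lemma says that the increments, applied to hidden directions $\theta$, are hard to predict, and that revealing them teaches little about $\theta$. The coefficient of $h$ in (\ref{e:stepa}) is exactly one, which lets us iterate polynomially many times. The proof uses the standard device of independent copies from a posterior distribution.

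\begin{lemma}\label{l:step}
Let $k$ be a multiple of $4$, let $r\ge k$ and $1\le N\le k/4$ be integers, and let $v\ge1$, $\epsilon>0$. Let $\theta$ consist of $q$ independent uniform unit vectors in $\R^k$. Let $\Gamma$ consist of $q$ matrices of size $r\times k$ with i.i.d.\ $N(0,v)$ entries. Let $X$ be a further random variable. The joint law of $(\theta,\Gamma,X)$ is arbitrary, subject to
\[
h:=I(\theta;X,\Gamma)\le qk,\qquad \iota:=I(\Gamma;X)<\infty.
\]
Let $G$ consist of $q$ standard Gaussian $r\times k$ matrices, independent of each other and of $(\theta,\Gamma,X)$. Put $\Gamma^+=\Gamma+\epsilon G$, $W=(X,\Gamma^+)$ and $\xi_g=G_g\theta_g$. Then
\begin{align}
I(\theta;W,\xi)&\le h+\iota/N+qr\epsilon^2+qN(\ln r+4),\label{e:stepa}\\
I(\xi;W)&\le h+\iota/N+qr\epsilon^2+2r(h+qN)/k.\label{e:stepb}
\end{align}
\end{lemma}

\begin{proof}
Given $(X,\Gamma)$, draw $\theta^1,\dots,\theta^N$ independently from the conditional law of $\theta$, and independently of $G$. Let $\Theta_g$ be the $k\times N$ matrix with columns $\theta_g^i$, and put $\Xi_g=G_g\Theta_g$. Each triple $(\theta^i,G\theta^i,W)$ has the law of $(\theta,\xi,W)$.

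Since $h<\infty$, the conditional law of $\theta$ has a density, so $\Theta_g$ has full rank almost surely. Write $\Theta_g=Q_g\Pi_g$, where $Q_g$ has orthonormal columns and $\Pi_g$ is upper triangular with diagonal entries in $(0,1]$. Put $Z_g=G_gQ_g$. Then $\Xi_g=Z_g\Pi_g$, and $Z$ is standard Gaussian and independent of $(\Theta,X,\Gamma)$.

\medskip\noindent{\em Step 1: the copies are far from linearly dependent.} We claim that, for each $i$,
\begin{equation}\label{e:chi}
\sum_g\E\ln\frac1{(\Pi_g)_{ii}}\le\chi:=\frac{2(h+qN)}k.
\end{equation}
Put $h_g=I(\theta_g;X,\Gamma)$. Independence of the $\theta_g$ gives $\sum_gh_g\le h$, and data processing gives $I(\theta_g^i;\theta_g^1,\dots,\theta_g^{i-1})\le h_g$. The entry $(\Pi_g)_{ii}$ is the distance from $\theta_g^i$ to the span of the earlier columns, and equals $1$ for $i=1$. For $i\ge2$, if $\theta_g^i$ were independent of those columns, the squared distance would be $\mathrm{Beta}(\frac{k-i+1}2,\frac{i-1}2)$. Its moment of order $-k/4$ is
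\[
\prod_{j=1}^{k/4}\frac{k/2-j}{(k-i+1)/2-j}\le(1+4N/k)^{k/4}\le e^N.
\]
The Donsker--Varadhan inequality now gives $\frac k2\E\ln(1/(\Pi_g)_{ii})\le h_g+N$, which proves (\ref{e:chi}).

\medskip\noindent{\em Step 2: without $W$, the products say little about $\Theta$.} We claim that
\begin{equation}\label{e:gram}
I(\Xi;\Theta)\le qN^2(\ln r+4).
\end{equation}
Take the QR factorization $Z_g=O_g\Sigma_g$. By the Bartlett decomposition, $O_g$ is independent of $\Sigma_g$, and the upper triangular entries of $\Sigma_g$ are independent normal or chi variables. Their densities are bounded by $1$, so $\Ent(\Sigma_g)\ge0$. Since $\Xi_g=O_g(\Sigma_g\Pi_g)$,
\[
I(\Xi;\Theta)\le\Ent(\Sigma\Pi)-\Ent(\Sigma\Pi\,|\,\Theta),
\]
where entropies are taken on the space of upper triangular matrices. Each column of $\Sigma_g\Pi_g$ has the same norm as a column of $\Xi_g$, so each entry has second moment at most $r$. The first entropy is thus at most $\frac12qN^2\ln(2\pi er)$. The linear map $\Sigma_g\mapsto\Sigma_g\Pi_g$ has determinant $\prod_i(\Pi_g)_{ii}^{\,i}$. By (\ref{e:chi}), the second entropy is therefore at least $-N^2\chi$. As $\chi\le5q/2$, we get (\ref{e:gram}).

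\medskip\noindent{\em Step 3: what $W$ says about $Z$.} Put $\upsilon=I(\Theta;G\,|\,W)$. We claim that
\begin{equation}\label{e:Z}
I(Z;W,\Theta)\le\iota+\upsilon+qrN\epsilon^2.
\end{equation}
Let $a=\epsilon/(v+\epsilon^2)$ and $b=v/(v+\epsilon^2)$. Given $\Gamma^+$ alone, $G$ has law $N(a\Gamma^+,bI)$. For fixed $Q$, the image of this law under $G\mapsto GQ$ is $N(a\Gamma^+Q,bI)$. Call its density $\varphi_1$, and let $\varphi_0$ be the standard Gaussian density. Then
\[
I(Z;W,\Theta)=\E\,\KL(P_{Z|W,\Theta}\,\|\,\varphi_1)+\E\ln\frac{\varphi_1(Z)}{\varphi_0(Z)}.
\]
By data processing, the first term is at most
\[
I(G;X,\Theta\,|\,\Gamma^+)=I(G;X\,|\,\Gamma^+)+\upsilon\le I(G,\Gamma;X)+\upsilon=\iota+\upsilon.
\]
For the second term, note that $Z-a\Gamma^+Q=bZ-a\Gamma Q$. Since $Z$ is centered and independent of $\Gamma Q$, the expected squared norm of this difference is at least $b^2qrN$. The second term is thus at most $\frac12qrN(\ln(1/b)+1-b)\le qrN\epsilon^2$, proving (\ref{e:Z}).

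\medskip\noindent{\em Step 4: back to one copy.} Let $\cD(\Theta|Y)$ be the expected divergence of the law of $\Theta$ given $Y$ from the law of $qN$ independent uniform unit vectors. We have $\cD(\Theta|Y,Y')=\cD(\Theta|Y)+I(\Theta;Y'|Y)$. Conditional independence of the copies gives
\[
\cD(\Theta|W)+\upsilon=\cD(\Theta|W,G)=\cD(\Theta|X,\Gamma)=Nh.
\]
In particular $\upsilon\le Nh$. Divergence from a product measure is superadditive, so
\[
N\,I(\theta;W,\xi)\le\cD(\Theta|W,\Xi)=Nh-\upsilon+I(\Theta;\Xi\,|\,W).
\]
Moreover,
\[
I(\Theta;\Xi\,|\,W)\le I(\Xi;\Theta)+I(\Xi;W\,|\,\Theta)=I(\Xi;\Theta)+I(Z;W,\Theta).
\]
Insert (\ref{e:gram}) and (\ref{e:Z}). The term $\upsilon$ cancels, and dividing by $N$ gives (\ref{e:stepa}).

Finally, subadditivity of entropy, the relation $\Xi_g=Z_g\Pi_g$ and (\ref{e:chi}) give
\[
N\,\Ent(\xi|W)\ge\Ent(\Xi\,|\,W,\Theta)\ge\Ent(Z\,|\,W,\Theta)-rN\chi.
\]
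Both $\xi$ and $Z$ are standard Gaussian, so $\Ent(Z)=N\Ent(\xi)$. Hence $N\,I(\xi;W)\le I(Z;W,\Theta)+rN\chi$. Now (\ref{e:stepb}) follows from (\ref{e:Z}) and $\upsilon\le Nh$.
\end{proof}

We return to the construction of Section~\ref{s:lower}. Let $\Omega$ collect all its Gaussian variables and signs. Let $\cG$ be the event that $\|\bar u_{g,f}\|\le1$ for all labels and that, in every block,
\[
\|\phi\|\le2,\qquad\|o\|\le2,\qquad|\phi^\top\bar u_{g',f}|\le\zeta\ \text{ for all }(g',f).
\]

\begin{lemma}\label{l:good}
We have $\Pr(\cG^c)\le d^{-\omega(1)}$. On $\cG$, the construction is a valid instance, $|o_f|\le2\zeta$, and every label of an inactive group has margin at most $-\lambda/4$.
\end{lemma}
\begin{proof}
All union bounds below are over polynomially many events. The entries of $\Gamma_{g,j}$ have variance at most $2$, so $\|\Gamma_{g,j}\|^2\le18Pk$ except with probability $e^{-k/2}$. If this holds at all nodes, then $\|\phi\|^2\le(1+18P\eta)^P\le4$ in every block.

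The vectors $\bar u_{g',f}$ are independent of $\phi$. Given $\phi$ with $\|\phi\|\le2$, the products $\phi^\top\bar u_{g',f}$ are thus independent centered Gaussians with variance at most $4\sigma_*^2\le4/d$. Each exceeds $\zeta$ in absolute value with probability at most $2e^{-(\ln d)^2/8}$. The $m\le d/4$ products of the active group form a vector of norm at most $3/2$, except with probability $e^{-d/32}$. As $s\sqrt m\le1/2$, this gives $\|o\|\le2$. Also $\E\|\bar u_{g,f}\|^2\le1/2$, so $\|\bar u_{g,f}\|\le1$ except with probability $e^{-\Omega(d)}$.

On $\cG$ we have $\|\bu_{g,f}\|\le8\lambda\le\min\{U,R\}$, and the first four blocks of $\bx$ have squared norm at most $10/16$. Finally, $|o_f|\le s+\zeta\le2\zeta$, so an inactive margin is at most $\lambda(3\zeta-1/2)\le-\lambda/4$.
\end{proof}

To keep the variables exactly Gaussian, we do not condition on $\cG$. We define the interaction for every $\Omega$ as follows. A block with $\|\phi\|>2$ or $\|o\|>2$ shows a fixed unit vector. In all blocks, the labels are drawn independently with margins (\ref{e:margins}), except that in the second line $\phi^\top\bar u_{g',f}$ is clipped to $[-\zeta,\zeta]$ and $o_f$ to $[-2\zeta,2\zeta]$. Nothing changes on $\cG$.

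Fix the random string of the algorithm, so that it is deterministic. Also fix a slot $f$. For a set $\cI$ of rounds, let $\Out_f(\cI)$ be the number of pairs $(t,g)$ such that $t\in\cI$, group $g$ is inactive, and $(g,f)\in\hY_t$. Let $\Out_f$ be this count over all blocks. Let $\Err_f$ be the number of rounds in which the decision on the active label of slot $f$ disagrees with its sign $\varsigma_f$. The next lemma is the only place where partial feedback is used.

\begin{lemma}\label{l:feedback}
Let $\cI$ be the set of rounds below some node, and let $\cY$ be the feedback received in $\cI$. Let $V$ be a function of $\Omega$ and of the labels drawn before $\cI$. Suppose that $V$ determines the state at the start of $\cI$, all $\bar u_{g,f'}$ with $f'\ne f$, and the pair $(\phi,o)$ of every block in $\cI$. Then
\[
I(\Omega;\cY\,|\,V)\le\zeta^2\,\E\,\Out_f(\cI)+s^2|\cI|.
\]
The last term can be dropped if $V$ also determines the signs of slot $f$ in $\cI$.
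\end{lemma}
\begin{proof}
Use the chain rule over rounds. The output $\hY_t$ is determined by $V$ and the earlier feedback in $\cI$. Given also $\Omega$, the observed labels are independent Bernoulli variables. The information gained in round $t$ is at most their expected divergence from any reference law determined by $V$ and the earlier feedback.

Take a product law as the reference. Labels outside slot $f$ keep their true margins, which $V$ determines. For an inactive label of slot $f$, omit the clipped term $\phi^\top\bar u_{g',f}$. By (\ref{e:link}), this costs at most $\zeta^2$ each time such a label is observed. For the active label of slot $f$, use the true margin if $V$ determines the signs. Otherwise use margin $0$, at a cost of at most $s^2$.
\end{proof}

For the analysis, we attach to each node a {\em secret} $z$ and an {\em advice} $W$. At level $l$, the secret consists of $q$ independent standard Gaussian vectors $z_g\in\R^{(l+1)k}$. They will have two properties.
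\begin{enumerate}
\item[(i)] The pair $(z,W)$ is a function of the vectors $\bar u$ and of the matrices, signs and labels used up to the moment the node is entered. In particular, it is independent of the matrices and signs drawn at the node and below it.
\item[(ii)] The advice determines the state on entering the node, all $\bar u_{g,f'}$ with $f'\ne f$, the matrices $\Phi_g$, and vectors $c_g$ and scalars $\sigma_g>0$ such that
\[
\Phi_g\bar u_{g,f}=c_g+\sigma_gz_g.
\]
\end{enumerate}
At the root, $z_g=\bar u_{g,f}/\sigma_*$, and $W$ lists the vectors $\bar u_{g,f'}$ with $f'\neq f$. At an internal node, split $z_g=(\alpha_g,\beta_g)\in\R^r\times\R^k$, and put
\[
\theta_g=\beta_g/\|\beta_g\|,\qquad a_g=\alpha_g+\sqrt{\eta/k}\,\Gamma_{g,0}\beta_g,\qquad\xi_{g,j}=G_{g,j}\theta_g.
\]
Let $S_0$ be the state on entering the node, and $S_j$ the state after its $j$th child. Define
\[
X_j=\bigl(W,\ (\|\beta_g\|)_g,\ a,\ \xi_1,\dots,\xi_j,\ S_j\bigr).
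\]
The $j$th child gets the secret $\xi_j$ and the advice $W_j=(X_{j-1},\Gamma_j)$. Property (i) is clear. Property (ii) follows from
\[
\bigl[\,I_r,\ \sqrt{\eta/k}\,\Gamma_{g,j}\bigr]z_g
=a_g+\epsilon\sqrt{\eta/k}\,\|\beta_g\|\,(\xi_{g,1}+\dots+\xi_{g,j}),
\]
and the scale of the child is $\sigma_g\,\epsilon\sqrt{\eta/k}\,\|\beta_g\|$. The secrets along a path from the root are independent, and $\E[k/\|\beta_g\|^2]=k/(k-2)$. Hence, at every leaf,
\begin{equation}\label{e:scale}
\E[s^2/\sigma_g^2]=\eta\,\bigl(k/(k-2)\bigr)^P\le2\eta.
\end{equation}

The next two lemmas concern an algorithm that rarely plays inactive labels, in the sense that
\begin{equation}\label{e:budget}
\zeta^2\,\E\,\Out_f\le\eta qk.
\end{equation}

\begin{lemma}\label{l:node}
Assume (\ref{e:budget}) and $M\le qd^{2-\delta}$. If an internal node satisfies $I(z;W)\le\omega qk$ with $4P\eta\le\omega\le1/100$, then each of its children satisfies $I(\xi_j;W_j)\le6P\omega qk$.
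\end{lemma}
\begin{proof}
Put $h_j=I(\theta;X_j,\Gamma_j)$ and $\iota_j=I(\Gamma_j;X_j)$. Comparing the conditional law of $a$ with the standard Gaussian gives
\begin{equation}\label{e:mask}
I(\beta,\Gamma_0;a)\le\frac12\sum_g\E\bigl\|\sqrt{\eta/k}\,\Gamma_{g,0}\beta_g\bigr\|^2=\frac{\eta qr}2.
\end{equation}
By property (i),
\begin{equation}\label{e:advice}
I(z,\Gamma_0,G_1,\dots,G_J;W)=I(z;W)\le\omega qk.
\end{equation}
The directions $\theta$ are independent of the norms $\|\beta_g\|$ and of $\Gamma_0$. Revealing $a$ and then $W$, we get from (\ref{e:mask}) and (\ref{e:advice}) that $h_0\le\eta qr/2+\omega qk$.

Next we bound $\iota_j$. The matrices $\Gamma_j$ are independent of $\beta$. Given $\beta$, the components $\Gamma_{g,j}(I-\theta_g\theta_g^\top)$ are independent of $(\Gamma_j\theta,a,\xi_{\le j})$. Also $\Gamma_j\theta=\Gamma_0\theta+\epsilon(\xi_1+\dots+\xi_j)$. Therefore
\begin{align*}
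I(\Gamma_j;\beta,a,\xi_{\le j})
&=I(\Gamma_j\theta;\xi_{\le j}\,|\,\beta)+I(\Gamma_0\theta;a\,|\,\beta)\\
&\le\frac{qr}2\ln(1+j\epsilon^2)+\frac{\eta qr}2\le\eta qr.
\end{align*}
Revealing $W$ adds at most $\omega qk$, by (\ref{e:advice}), and revealing $S_j$ adds at most $M$. Thus $\iota_j\le2qd^{2-\delta}$.

Let $\cI_j$ be the set of rounds below child $j$. Let $V$ consist of $W_j$, $\xi_j$, and all matrices and signs drawn at that child and below it. By property (ii), $V$ satisfies all conditions of Lemma~\ref{l:feedback}, including the one on the signs. The added matrices and signs are independent of $(\theta,W_j,\xi_j)$. The pair $(X_j,\Gamma_j)$ is a function of $V$ and of the feedback in $\cI_j$. It follows that
\[
h_j\le I(\theta;W_j,\xi_j)+\zeta^2\,\E\,\Out_f(\cI_j).
\]
The increment $G_j$ is independent of $(\theta,\Gamma_{j-1},X_{j-1})$. As long as $h_{j-1}\le qk$, we may thus apply Lemma~\ref{l:step} with $N=\lceil d^{1-\delta/2}\rceil$. By (\ref{e:stepa}),
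\[
h_j\le h_{j-1}+qr\epsilon^2+O(qd^{1-\delta/2}\ln d)+\zeta^2\,\E\,\Out_f(\cI_j).
\]
Recall that $J\epsilon^2=\eta$, $J\le2d^{\delta/4}$ and $r\le Pk$, and that the sets $\cI_j$ are disjoint. Induction on $j$, together with (\ref{e:budget}), gives
\[
h_j\le\omega qk+\tfrac32\eta qr+\eta qk+o(qk)\le\tfrac74\,\omega qk\le qk
\]
for all $j\le J$. Finally, (\ref{e:stepb}) yields
\[
I(\xi_j;W_j)\le(1+2P)\,\tfrac74\,\omega qk+P\eta qk+o(qk)\le6P\omega qk.\qedhere
\]
\end{proof}

\begin{lemma}\label{l:leaf}
Assume (\ref{e:budget}) and $M\le qd^{2-\delta}$. Then $\E\,\Err_f\ge T/8$.
\end{lemma}
\begin{proof}
At the root, $I(z;W)=0$. Start from $\omega=4P\eta$ and apply Lemma~\ref{l:node} at each of the $P$ levels. Every leaf then satisfies $I(z;W)\le4P\eta(6P)^Pqk=qk/100$.

Fix a leaf, and now write $\varsigma=(\varsigma_g)_g\in\{-1,1\}^{qk}$ for the signs of slot $f$ in its $qk$ blocks. They are independent of $(z,W)$. By property (ii), knowing the offsets of slot $f$ is equivalent, given $W$, to knowing $\tilde z_g=z_g-(s/\sigma_g)\varsigma_g$ for all $g$. Entropy is invariant under translations, so (\ref{e:scale}) gives
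\begin{align*}
I(\varsigma;W,\tilde z)&\le\E\,\KL\bigl(P_{\tilde z|W,\varsigma}\,\|\,N(0,I)\bigr)\\
&=I(z;W)+\tfrac12\,\E\bigl(\|\tilde z\|^2-\|z\|^2\bigr)\le qk/100+\eta qk.
\end{align*}
Let $V$ consist of $W$, $\tilde z$, and the signs of the other slots at this leaf, which are independent of $(\varsigma,z,W)$. Let $\cY$ be the feedback in the $qkn$ rounds of the leaf. Lemma~\ref{l:feedback}, (\ref{e:par}) and (\ref{e:budget}) give
\[
I(\varsigma;V,\cY)\le qk/100+3\eta qk\le qk/8.
\]
The signs are independent, so the information that $(V,\cY)$ carries about a single sign is at most $1/8$ on average. Every decision at the leaf is a function of $(V,\cY)$. By Pinsker's inequality, a guess of a uniform sign based on $I$ nats is wrong with probability at least $1/2-\sqrt{I/2}$. By concavity, the average error probability over the rounds of the leaf is at least $1/4$. The leaves cover at least $T/2$ rounds.
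\end{proof}

We can now prove the two theorems.

\begin{proof}[Proof of Theorem~\ref{t:lower}]
We first recall the usual argument for $\Omega(K\sqrt{dT})$, which needs no memory restriction. Give every coordinate of every $\bu_i$ an independent uniform sign and magnitude $\lambda\sqrt{d/(8T)}$. Since $T\ge d^2$, we have $\|\bu_i\|\le\lambda$. Show each basis vector $\lfloor T/d\rfloor$ times, and ignore any later rounds. By (\ref{e:link}), all these labels together carry at most $1/8$ nats about any one sign. Each decision is therefore wrong with probability at least $1/4$, and $\E R_T=\Omega(K\sqrt{dT})$.

If $T'<d^2$, then $T'^{3/4}\le\sqrt{dT}$ and we are done. Otherwise, use the construction of Section~\ref{s:lower}, and put
\[
\mathcal R=\sum_{f=1}^m\bigl(\Out_f/4+s\,\Err_f\bigr)\le KT.
\]
For each value of the random string and each slot, either (\ref{e:budget}) fails or Lemma~\ref{l:leaf} applies. Hence
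\[
\E\,\mathcal R\ge m\,\min\Bigl\{\frac{\eta qk}{4\zeta^2},\ \frac{sT}8\Bigr\}.
\]
The choice of $\sigma_*$ and (\ref{e:par}) give
\[
\frac{k}{\zeta^2}=\Omega\bigl((d/\ln d)^{2/5}T'^{3/5}\bigr),\qquad
sT'=\Omega\bigl(\min\{T'^{3/4},(d/\ln d)^{2/5}T'^{3/5}\}\bigr).
\]
On $\cG$ we have $R_T\ge c_0\mathcal R$, by (\ref{e:link}) and Lemma~\ref{l:good}. The complement of $\cG$ contributes at most $KT\,\Pr(\cG^c)=o(1)$ to $\E\,\mathcal R$. Since $qm\ge K/5$, some value of $\Omega$ in $\cG$ satisfies
\[
\E[R_T\,|\,\Omega]\ge c_1K\min\bigl\{T'^{3/4},\ (d/\ln d)^{2/5}T'^{3/5}\bigr\}
\]
for a constant $c_1>0$. This value fixes all the vectors $\bu_i$ and all the contexts. The larger of our two lower bounds is at least half their sum, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
{\em Rounding.} Let $\varepsilon_0=(KT)^{-2}$. The algorithm replaces $\bx_t$ by the point $\tilde\bx_t$ nearest to $(1-\varepsilon_0)\bx_t$ in a grid of mesh $\varepsilon_0\min\{1,R/U\}/\sqrt d$. Then $0<\|\tilde\bx_t\|\le1$, $|\bu_i^\top\tilde\bx_t|\le R$, and $\|\tilde\bx_t-\bx_t\|\le2\varepsilon_0$. The true labels can be coupled with labels that have marginals $p(\bu_i^\top\tilde\bx_t)$, so that all of them agree except with probability $O(KT\varepsilon_0)$. The expected regret changes by $O(1)$. We may therefore assume that the contexts are nonzero grid points of norm at most $1$.

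At the end of each round, the coordinates of $\bw_i$ and $\bv_i$ are rounded to neighboring multiples of $1/(dT)$, independently and without bias.

\medskip\noindent{\em The sampled matrices.} Fix a label and drop its index. Put $\Lambda=d\log_2(1+T)$. In round $t$, Step~5 doubles $\det A$ with probability $\pi_tr_t$, and the expected increment of $A$ is $\pi_t\bx_t\bx_t^\top$. Thus the final matrix satisfies $\E\,\mathrm{tr}A\le d+T$. By the inequality of arithmetic and geometric means and Jensen's inequality,
\begin{equation}\label{e:lev}
\E\sum_t\pi_tr_t=\E\log_2\det A\le\Lambda.
\end{equation}
In a starved round $\pi_tr_t=\rho$. The expected number of starved rounds is therefore at most $T_1:=\Lambda/\rho$.

Similarly, $\mathrm{tr}B\le d+T$ and $\log_2\det B\le\Lambda$. Each common round multiplies $\det B$ by more than $1+\kappa\ge2^\kappa$. So there are at most $\Lambda/\kappa$ common rounds, and there are none if $\kappa=1$.

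\medskip\noindent{\em The first predictor.} We track the potentials $\|\bw-\bu\|_A^2$ and $\|\bv-\bu\|_B^2$. Both start at most at $U^2$, and the projections do not increase them. By the trace bounds, rounding adds to each a total of at most $T(d+T)/(2dT)^2\le1$ in expectation.

Let $\varepsilon_t=(\bw-\bu)^\top\bx_t$ after the projection, and let $\bw^+$ be the vector after Step~4. By (\ref{e:grad}),
\begin{align*}
\E_t\|\bw^+-\bu\|_A^2&\le\|\bw-\bu\|_A^2-2\pi_t\varepsilon_t^2+C\pi_tr_t,\\
\E_t\bigl((\bw^+-\bu)^\top\bx_t\bigr)^2&\le\varepsilon_t^2+C\pi_tr_t^2.
\end{align*}
The number $\vartheta$ is independent of $\bw^+$, so Step~5 adds, in expectation, $\pi_t$ times the second quantity to the potential. As $\pi_tr_t\le1$, the expected change in Steps 4 and 5 is at most $-\pi_t\varepsilon_t^2+2C\pi_tr_t$. With (\ref{e:lev}),
\begin{equation}\label{e:first}
\E\sum_t\pi_t\varepsilon_t^2\le U^2+1+2C\Lambda.
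\end{equation}

\noindent{\em The second predictor.} Let $\varepsilon_t'=(\bv-\bu)^\top\bx_t$ after the projection. In a common round, with $B^+=B+\bx_t\bx_t^\top$, the expected change of its potential in Step~4 is at most
\begin{equation}\label{e:common}
\varepsilon_t'^2-2\varepsilon_t'^2+C\,\bx_t^\top(B^+)^{-1}\bx_t\le-\varepsilon_t'^2+C\ln\frac{\det B^+}{\det B}.
\end{equation}
In a starved round it is at most $-2\nu\pi_t'\varepsilon_t'^2+C\nu^2\kappa$, and in any other round it is zero. Let $\Lambda'=\Lambda$ if $\kappa<1$, and $\Lambda'=0$ if $\kappa=1$. Summing over rounds,
\begin{equation}\label{e:second}
\E\sum_t\pi_t'\varepsilon_t'^2=O\Bigl(\frac{1+\Lambda'}\nu+\nu\kappa T_1\Bigr).
\end{equation}

\noindent{\em Regret.} A common round costs at most $1$ for this label. In any other round, the label is played with probability at most $\pi_t+\pi_t'$. It is left out with probability at most $1-\pi_t'$ if it is starved, and with probability $1-\pi_\gamma(\bw^\top\bx_t)$ otherwise. Apply Lemma~\ref{l:igw} to the first predictor in all these rounds, and to the second predictor in the starved ones. With $\gamma=\sqrt{T/\Lambda}$, (\ref{e:first}) and (\ref{e:second}) bound the expected regret of the label by
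\[
O\Bigl(\sqrt{\Lambda T}+\frac{\Lambda'}\kappa+\frac{T_1}{\gamma'}+\gamma'\Bigl(\frac{1+\Lambda'}\nu+\nu\kappa T_1\Bigr)\Bigr).
\]
Suppose $qd<T$, and take $\rho=qd/T$. We consider two settings of the other parameters.
\begin{itemize}
\item With $\kappa=\rho^{3/5}$, $\nu=\rho^{1/5}$ and $\gamma'=\rho^{-2/5}$, the terms after the first are $O(\Lambda\rho^{-3/5})=O(d^{2/5}(T/q)^{3/5}\ln T)$.
\item With $\kappa=1$, $\nu=T_1^{-1/2}$ and $\gamma'=T_1^{1/4}$, they are $O(T_1^{3/4})=O((T/q)^{3/4}\ln T)$.
\end{itemize}
Choosing the better setting and summing over labels gives $O(F(q)\ln T)$.

If $\rho=\kappa=1$, no round is common and no label is ever starved, because $r_t\le1$. Only the term $\sqrt{\Lambda T}$ remains. We also use this setting when $qd\ge T$.

\medskip\noindent{\em Memory.} The algorithm stores $B$, the $2K$ weight vectors, the pool of contexts used by some label in Step~5, and an ordered list of pointers for each label. The matrix $A_i$, including its coefficients $1/r_i$, is recomputed from the list.

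The bounds above show that $\mathrm{tr}A_i$, $\|\bw_i\|^2$ and $\|\bv_i\|^2$ have expectation $O(dT)$ at all times. By Markov's inequality and a union bound, they all stay below $(KdT)^4$, except with probability $O(1/T)$. A context enters the pool only if $\vartheta\le\rho$. By the Chernoff bound, the pool has at most $2\rho T+\ln T$ elements, except with probability $1/T$. If any of these limits is exceeded, the algorithm stops learning and outputs $\emptyset$ from then on. This adds $O(K)$ to the expected regret.

Within the limits, each stored number takes $O(\ln(KdT))$ bits, and each list has $\log_2\det A_i=O(d\ln(KdT))$ pointers. Since $\rho T\le qd$, the total is $O((qd^2+Kd)\ln^2(KdT))$ bits. For the second claim of the theorem, bound the size of the pool by the total number of pointers instead. This gives $O(Kd^2\ln^2(KdT))$ bits.

\medskip\noindent{\em Full information.} For the procedure of Remark~\ref{r:full}, (\ref{e:common}) holds in every round. Hence $\E\sum_t\varepsilon_t'^2=O(\Lambda)$, and the regret of each label is at most $c_L\,\E\sum_t|\varepsilon_t'|=O(\sqrt{\Lambda T})$. Only $B$ and the vectors $\bv_i$ are stored.
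\end{proof}

\section{Conclusions}\label{s:concl}
For the Hamming loss with unlimited memory, partial feedback and full information have the same minimax regret up to logarithmic factors. We have shown that they differ in the memory needed to reach it, which is about $Kd^2$ bits in the first case and at most about $d^2+Kd$ in the second. Between these sizes the regret follows (\ref{e:F}), and for long horizons its exponent is $3/5$.

Our lower bound has two limitations. It loses a factor $d^\delta$ in memory, and it needs a polynomial horizon, because the bound in Lemma~\ref{l:node} grows by a factor $6P$ at each level. We do not know whether $o(Kd^2)$ bits already rule out $T^{1/2}$-like regret at polynomial horizons. On the algorithmic side, we save space between rounds but not running time, and we use the fact that the Hamming loss decomposes over labels. The tradeoff remains open for position-dependent costs, and for the ranking problem of \cite{go12}, where a limit on $|\hY_t|$ forbids common rounds.

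\end{document}
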